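# The Robust Network Loading Problem: Signed Hub Routing and an Exact Lifting Theorem for Node Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Altın, Yaman and Pınar gave a sufficient condition for a facet of a cut's knapsack polyhedron to define a facet of the robust network loading polyhedron under hose uncertainty. We prove a necessary and sufficient condition that covers every partition of the network into connected parts, every demand polytope and every set of facility types. It applies to all inequalities with positive right-hand side in the design variables of the edges between parts.

For the symmetric hose model in which all terminal pairs communicate, we also determine the projection onto these variables. Any static splittable routing can be replaced, without extra capacity on any edge, by one in which all terminals send to a common *signed* hub distribution. This gives an exact formulation with one commodity per terminal instead of one per pair. In this model, a single three-part partition can support arbitrarily many facets, even with one facility type. Balanced odd rings of parts give further explicit facets when traffic is sufficiently large.

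**Keywords:** Network loading problem, hose model, static routing, partition inequalities, facets, compact formulation.

## 1 Introduction

Take a triangle whose links are to be equipped with devices of unit capacity. Each node may exchange up to 7/4 units of traffic with the other two, in unknown proportions, and the routing must be fixed in advance. One device per link passes every cut test, since each cut then has capacity 2. Nevertheless, no routing works. As we shall see, the total capacity must be at least 7/2, so every feasible design satisfies

$$y_{12}+y_{13}+y_{23}\ge 4.$$

This inequality defines a facet, and it involves three parts of the network at once.

This paper determines when inequalities of this kind define facets for the Network Loading Problem (NLP) with uncertain demands. Our starting point is the work of Altın, Yaman and Pınar [3]. They formulate the problem with integer design variables $y$ and continuous dual variables $\lambda$, and study the convex hull $P$ of its solutions under the hose model [6, 8]. For a cut with connected shores, they show that the projection onto the design variables of the cut is an integer knapsack cover set [3, Proposition 5.3]. They then give a sufficient condition for a facet of that set's convex hull to define a facet of $P$ [3, Theorem 2]. These are the results we improve.

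For known demands, shrinking the parts of a partition is a standard technique, which we borrow; see the survey [4]. Magnanti et al. [16] solve the three-node case. Agarwal [1] and Hamid and Agarwal [12] lift design facets from a shrunk network, and Raack et al. [19] lift facets of cutset polyhedra. Under budgeted uncertainty, Koster et al. [15] obtain cutset facets and Claßen et al. [5] derive metric inequalities. Mattia [17] and Mattia and Poss [18] study robust polyhedra in the design variables alone; the latter paper treats cutset and three-partition inequalities under several routing schemes. A facet in that smaller space need not be a facet of $P$.

The compact formulations of static multipath hose routing known to us [2, 3, 7, 13, 14] have a commodity for each pair of terminals. With terminal set $W$ and edge set $E$, their size is of order $|W|^2|E|$. Routing through one hub [8, 11], or through several hubs in fixed nonnegative proportions as in two-phase routing [14], needs only one commodity per terminal. For linear capacity costs such routing is optimal on rings and some other networks (Hurkens et al. [13]), but not in general (Goyal et al. [9]).

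We make three contributions.

* In the symmetric hose model with all terminal pairs present, hub routing becomes exact on every graph once the proportions may be negative (Theorem 1). This gives a formulation with $O(|W||E|)$ continuous variables and constraints. It also extends the projection result of [3] from cuts to all partitions into connected parts.
* For every demand polytope and every such partition, we characterize the design inequalities on the crossing edges, with positive right-hand side, that define facets of $P$ (Theorem 2). The case of two parts shows that the condition in [3] is also necessary.
* We obtain new facets. Theorem 3 attaches knapsack cover sets to partitions with many parts when traffic is large. Section 5 gives explicit families for the hose model.

Section 2 fixes the model and Section 3 proves the signed hub theorem. Section 4 contains the lifting results, Section 5 applies them, and Section 6 lists what remains open.

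## 2 Problem Definition

Let $G=(V,E)$ be a connected undirected graph and $Q$ a nonempty set of ordered pairs of distinct nodes. Demands lie in a nonempty bounded set

$$D=\{d\in\mathbb R^Q_+: Ad\le a\}.$$

A facility of type $l\in L$ has positive integer capacity $C^l$. A design $y\in\mathbb Z_+^{E\times L}$ gives edge $e$ the capacity $u_e(y)=\sum_l C^ly_e^l$. All data, including the scale factors used later, are rational. We write $\mathbf 1_i$ for a unit vector and $\delta(S)$ for the set of edges with exactly one end in $S$.

Orient the edges arbitrarily. A flow is a vector $x\in\mathbb R^E$, and $Nx\in\mathbb R^V$ is its net outflow. A *routing* consists of flows $f_{st}$ with $Nf_{st}=\mathbf 1_s-\mathbf 1_t$ for $(s,t)\in Q$. Its *load* on $e$ is

$$\max_{d\in D}\sum_{(s,t)\in Q}d_{st}|f_{st}^e|.$$

The *capacity set* $U\subseteq\mathbb R_+^E$ consists of the vectors that dominate the load vector of some routing.

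By linear programming duality, the load on $e$ is at most $u_e$ if and only if some $\lambda^e\ge0$ satisfies $a^\top\lambda^e\le u_e$ and $(A^\top\lambda^e)_{st}\ge|f^e_{st}|$ for all $(s,t)\in Q$. The max-flow min-cut theorem then eliminates $f$, giving the formulation of [3, Section 3]. Put $K=\{\eta\ge0:A^\top\eta\ge0\}$. Then $u\in U$ if and only if some $\lambda$ satisfies

$$a^\top\lambda^e\le u_e\qquad \forall e\in E,\tag{1}$$

$$\sum_{e\in\delta(S)}(A^\top\lambda^e)_{st}\ge1\qquad\forall (s,t)\in Q,\ S\subset V:\ s\in S,\ t\notin S,\tag{2}$$

$$\lambda^e\in K\qquad\forall e\in E.\tag{3}$$

In particular, $U$ is a polyhedron. Let $F$ be the set of pairs $(\lambda,y)$, with $y$ a design, that satisfy (1)–(3) for $u=u(y)$. The robust NLP minimizes a linear function of $y$ over $P=\operatorname{conv}(F)$.

By the *hose model* we always mean the following symmetric model. There is a terminal set $W\subseteq V$ with bandwidths $b_s>0$, the set $Q$ contains all ordered pairs of distinct terminals, and

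$$D=\Big\{d\ge0:\sum_{t\in W\setminus\{s\}}(d_{st}+d_{ts})\le b_s\quad \forall s\in W\Big\}.$$

Here $a^\top\lambda^e=\sum_sb_s\lambda_s^e$ and $(A^\top\lambda^e)_{st}=\lambda^e_s+\lambda^e_t$. We put $b_v=0$ for $v\notin W$, $b(S)=\sum_{v\in S}b_v$ and $B=b(V)$. Following [3], let $F'$ be $F$ with the additional bounds $\lambda\le1$, and let $P'=\operatorname{conv}(F')$. Truncating the entries of $\lambda$ at 1 maps $F$ onto $F'$ without changing $y$.

**Remark 1.** Since $D$ is bounded, duality gives some $\eta\ge0$ with $A^\top\eta\ge2$ componentwise. A small perturbation gives $\lambda^\circ>0$ with $A^\top\lambda^\circ\ge1$. In the hose model we take $\lambda^\circ=(\frac12,\dots,\frac12)$. The vector $\lambda^\circ$ is interior to $K$, so $K$ is full-dimensional.

Constraints (2) and (3) remain satisfied if we add an element of $K$ to some $\lambda^e$, or replace $\lambda^e$ by an element of $\lambda^\circ+K$. Taking all $\lambda^e\in\lambda^\circ+K$ close to $\lambda^\circ$ and all entries of $y$ large shows that $P$ and $P'$ are full-dimensional.

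## 3 Projecting onto the Capacities under Hose Demand Uncertainty

Suppose that every terminal $s$ sends the fraction $p_v$ of its bandwidth to node $v$, using a flow $x_s$ per unit of bandwidth. If $p$ is the same for all terminals, then $x_s-x_t$ is a unit flow from $s$ to $t$. This remains true when $p$ has negative entries. We show that no other routings are needed.

**Theorem 1.** *In the hose model, the following are equivalent for $u\in\mathbb R^E_+$.*

*(a) $u\in U$.*

*(b) There are a vector $p\in\mathbb R^V$, unrestricted in sign, and flows $x_s$, $s\in W$, with*

$$Nx_s=\mathbf 1_s-p\quad\forall s\in W,\qquad\sum_{s\in W}b_s|x_s^e|\le u_e\quad\forall e\in E.$$

*(c) All vectors $g_s\in\mathbb R^V$, $s\in W$, with $\sum_sb_sg_s=0$ satisfy*

$$\sum_{e=\{v,w\}\in E}u_e\max_{s\in W}|g_s(v)-g_s(w)|\ \ge\ \sum_{s\in W}b_sg_s(s).\tag{4}$$

*Proof.* If (b) holds, then $f_{st}=x_s-x_t$ is a routing. The multipliers $\lambda_s^e=|x_s^e|$ show that its load is at most $u$, so (a) holds.

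Assume (a). Take a routing $f$ and $\lambda\ge0$ with $|f_{st}^e|\le\lambda_s^e+\lambda_t^e$ and $\sum_sb_s\lambda_s^e\le u_e$. The first bound is symmetric in $s$ and $t$, so we may assume $f_{ts}=-f_{st}$. Put $f_{ss}=0$ and

$$\bar f_s=\frac1B\sum_{t\in W}b_tf_{st},\qquad\text{so that}\qquad N\bar f_s=\mathbf 1_s-\frac bB.$$

For each edge $e$, choose a weighted median $m^e$ among the numbers $\bar f_s^e$. That is, the terminals with $\bar f^e_s>m^e$ have total bandwidth at most $B/2$, and so do those with $\bar f_s^e<m^e$. Regard $m$ as a flow and define

$$x_s=\bar f_s-m,\qquad p=\frac bB+Nm.$$

Then $Nx_s=\mathbf 1_s-p$.

Fix $e$. Let $\xi_s$ be the sign of $x_s^e$ when $x_s^e\ne0$. By the median property, the remaining terminals can be given values $\xi_s\in[-1,1]$ such that $\sum_sb_s\xi_s=0$. From $(1-\xi_s)(1+\xi_t)\ge0$ and $(1+\xi_s)(1-\xi_t)\ge0$ we get $|\xi_s-\xi_t|\le1-\xi_s\xi_t$. Therefore

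$$\begin{aligned}
\sum_sb_s|x_s^e|&=\sum_sb_s\xi_s\bar f_s^e=\frac1{2B}\sum_{s,t}b_sb_t(\xi_s-\xi_t)f_{st}^e\\
&\le\frac1{2B}\sum_{s,t}b_sb_t(1-\xi_s\xi_t)(\lambda_s^e+\lambda_t^e)=\sum_sb_s\lambda_s^e\le u_e .
\end{aligned}$$

The first and last equalities use $\sum_sb_s\xi_s=0$, and the second uses $f_{ts}=-f_{st}$. This proves (b).

Finally, (b) says that $(\mathbf 1_s)_{s\in W}$ belongs to the nonempty polyhedron

$$\Big\{(Nx_s+p)_{s\in W}:\ p\in\mathbb R^V,\ \sum_sb_s|x_s^e|\le u_e\ \ \forall e\in E\Big\}.$$

Every linear functional on this space can be written as $(z_s)_s\mapsto\sum_sb_sg_s^\top z_s$. It is bounded above on the polyhedron exactly when $\sum_sb_sg_s=0$. In that case its maximum, computed edge by edge, is the left-hand side of (4). Its value at $(\mathbf 1_s)_s$ is the right-hand side. The separation theorem shows that (b) and (c) are equivalent. ∎

Edge-by-edge averaging over terminals is used by Gupta et al. [11] and Grandoni et al. [10, Lemma 3] to bound the cost of single-path solutions. Here it is combined with the subtraction of a median flow, which preserves every individual capacity.

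**Corollary 3.1.** *In the hose model, the system*

$$Nx_s=\mathbf 1_s-p,\qquad-\lambda_s^e\le x_s^e\le\lambda_s^e,\qquad\sum_{s\in W}b_s\lambda_s^e\le\sum_{l\in L}C^ly_e^l\tag{5}$$

*has the same feasible designs as $F$, and its linear relaxation has the same projection onto $y$. It has $O(|W||E|)$ continuous variables and constraints.*

*Proof.* This is the equivalence of (a) and (b) for $u=u(y)$. ∎

Thus (5) replaces the exponential family (2) without increasing the order of the number of variables. One cannot require $p\ge0$. If one could, a single hub would always be optimal for linear capacity costs, contrary to the counterexample in [9].

The following special case of (4) is used in Section 5.

**Corollary 3.2.** *In the hose model, let $\rho$ be a pseudometric on $V$ such that $\sum_sb_s\rho(s,v)$ has the same value $R$ for all $v\in V$. Then $\sum_{e=\{v,w\}}\rho(v,w)u_e\ge R$ is valid for $U$.*

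*Proof.* Take $g_s(v)=R/B-\rho(s,v)$ in (4), and use $|g_s(v)-g_s(w)|\le\rho(v,w)$. ∎

## 4 Polyhedral Analysis

In this section $D$ is arbitrary unless stated otherwise. Let $\Pi=(V_1,\dots,V_k)$, $k\ge2$, be a partition of $V$ whose parts induce connected subgraphs. An edge is *inner* if its ends lie in one part, and *crossing* otherwise. Let $\delta(\Pi)$ be the set of crossing edges.

Shrinking the parts gives a simple graph $H$ on $\{1,\dots,k\}$ with edge set $I$. Each $h\in I$ represents a class $E_h$ of crossing edges. Move the ends of each commodity to the corresponding nodes of $H$, keeping $D$ unchanged. A commodity with both ends in one part then needs no flow. Let $U_\Pi\subseteq\mathbb R_+^I$ be the capacity set of this instance.

**Proposition 4.1.** *A nonnegative vector $(u_e)_{e\in\delta(\Pi)}$ extends to a vector of $U$ if and only if the vector $\bar u$ given by $\bar u_h=\sum_{e\in E_h}u_e$ lies in $U_\Pi$. In the hose model, $U_\Pi$ is the capacity set of the hose instance on $H$ with bandwidths $B_i=b(V_i)$.*

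*Proof.* Orient the edges of each class consistently. Adding the flows over each class turns a routing on $G$ into one on $H$. The load on $h$ is at most the sum of the loads on $E_h$.

Conversely, take a routing on $H$ with load at most $\bar u$. Split every flow on $h$ over $E_h$ in the proportions $u_e/\bar u_h$, or equally if $\bar u_h=0$. The load on each crossing edge $e$ is at most $u_e$. For each commodity, the remaining node imbalances sum to zero within each part. As the parts are connected, these imbalances can be removed by flows on inner edges, to which we give sufficiently large capacities.

Now consider the hose model. A routing between the parts with $B_i>0$ serves the original commodities with no larger load, since aggregating a hose demand gives a hose demand. In the other direction, given flows $f_{st}$ on $H$, put

$$\hat f_{ij}=\sum_{s\in V_i\cap W}\ \sum_{t\in V_j\cap W}\frac{b_sb_t}{B_iB_j}f_{st}.$$

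For a hose demand $\hat d$ on $H$, let $d_{st}=\hat d_{ij}b_sb_t/(B_iB_j)$ between different parts and $d_{st}=0$ within a part. Then $d\in D$ and $\sum\hat d_{ij}|\hat f_{ij}^h|\le\sum d_{st}|f_{st}^h|$. So the load of $\hat f$ is at most that of $f$. ∎

Put $Y_h^l=\sum_{e\in E_h}y_e^l$ and $u_h(Y)=\sum_lC^lY_h^l$, and define

$$F(\Pi)=\{Y\in\mathbb Z_+^{I\times L}:u(Y)\in U_\Pi\},\qquad P(\Pi)=\operatorname{conv}F(\Pi).$$

The polyhedron $P(\Pi)$ is full-dimensional. By Proposition 4.1, a design on $\delta(\Pi)$ extends to a point of $F$ exactly when $Y\in F(\Pi)$. In the hose model, Theorem 1 applied to $H$ describes this projection using only the numbers $B_1,\dots,B_k$.

Call $h\in I$ *loose at* $Y$ if $u(Y)-\varepsilon\mathbf 1_h\in U_\Pi$ for some $\varepsilon>0$.

**Theorem 2.** *Let $\Pi$ be a partition into connected parts and let $\beta_0>0$. The inequality*

$$\sum_{e\in\delta(\Pi)}\sum_{l\in L}\beta_e^ly_e^l\ge\beta_0\tag{6}$$

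*defines a facet of $P$ if and only if the following three conditions hold.*

*(i) For all $h\in I$ and $l\in L$, the coefficients $\beta_e^l$, $e\in E_h$, have a common value $\beta_h^l$.*

*(ii) The inequality $\sum_{h,l}\beta_h^lY_h^l\ge\beta_0$ defines a facet of $P(\Pi)$.*

*(iii) Every $h\in I$ is loose at some point of $T=\{Y\in F(\Pi):\sum_{h,l}\beta_h^lY_h^l=\beta_0\}$.*

*In the hose model, the same conditions characterize when (6) defines a facet of $P'$.*

*Proof.* Let $\Phi$ be the set of points of $F$ at which (6) is tight.

Suppose that (6) defines a facet. Since $P$ is full-dimensional, every equation that holds on $\Phi$ is a multiple of $\beta y=\beta_0$. As $\beta_0>0$, no nonzero homogeneous equation holds on $\Phi$. Hence, for each $e$ and $l$, some point of $\Phi$ has $y_e^l\ge1$, and some point of $\Phi$ has $a^\top\lambda^e<u_e(y)$.

Let $e,e'\in E_h$ and take a point of $\Phi$ with $y_e^l\ge1$. Moving one facility of type $l$ from $e$ to $e'$ leaves $Y$ unchanged, so the new design on $\delta(\Pi)$ extends to a point of $F$. Validity gives $\beta_{e'}^l\ge\beta_e^l$, and symmetry gives (i).

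The map $(\lambda,y)\mapsto Y$ sends $F$ onto $F(\Pi)$ and $\Phi$ onto $T$. So the inequality in (ii) is valid, and any equation on $T$ pulls back to an equation on $\Phi$. This proves (ii).

If $e\in E_h$ and $a^\top\lambda^e<u_e(y)$ at a point of $\Phi$, then $u(y)-\varepsilon\mathbf 1_e\in U$ for small $\varepsilon>0$. By Proposition 4.1, $h$ is loose at the corresponding $Y$. This proves (iii).

Conversely, assume (i)–(iii). Then (6) is valid and $\Phi\neq\emptyset$. Let $\alpha\lambda+\gamma y=\gamma_0$ hold on $\Phi$. We show that it is a multiple of $\beta y=\beta_0$.

Let $e$ be an inner edge. By Remark 1, a point stays in $\Phi$ if we replace $\lambda^e$ by any element of $\lambda^\circ+K$ and $y_e$ by any sufficiently large integer vector. Hence $\gamma_e=0$ and $\alpha^e=0$.

Let $e\in E_h$. Choose $Y\in T$ and $\varepsilon>0$ with $u(Y)-\varepsilon\mathbf 1_h\in U_\Pi$. Place all facilities of each class on one of its edges, using $e$ for the class $h$. Apply Proposition 4.1 to the resulting capacities, with that of $e$ reduced by $\varepsilon$. This gives a point of $\Phi$ with

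$$a^\top\lambda^e\le u_e(y)-\varepsilon.\tag{7}$$

It stays in $\Phi$ when any sufficiently small element of $K$ is added to $\lambda^e$. Since $K$ is full-dimensional, $\alpha^e=0$.

The equation now involves only the design variables of crossing edges, and it holds whenever $Y\in T$. By (ii) and $\beta_0>0$, for each $h$ and $l$ some point of $T$ has $Y_h^l\ge1$. Moving one facility within $E_h$ shows that $\gamma_e^l$ is constant on $E_h$. We are left with an equation in $Y$ that holds on $T$. By (ii), it is a multiple of the given one.

For $P'$, the proof of necessity is unchanged, because $F$ and $F'$ have the same designs. For sufficiency, truncate $\lambda$ at 1 and use only small perturbations of $\lambda^\circ$ on inner edges. After obtaining (7), replace $\lambda^e$ by $(1-\zeta)\lambda^e+\zeta\lambda^\circ$ for a small $\zeta>0$. Constraints (2) and (3) hold by Remark 1 and convexity. Constraint (1) remains strict on $e$, and all entries of $\lambda^e$ are now below 1. The perturbation of $\lambda^e$ can therefore be carried out within $F'$. ∎

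We first specialize to cuts. Let $B(S)$ be the maximum, over $d\in D$, of the total demand of the commodities separated by $S$. In the hose model, $B(S)=\min\{b(S),b(V\setminus S)\}$. As in [3], put

$$P(S)=\operatorname{conv}\Big\{y\in\mathbb Z_+^{\delta(S)\times L}:\sum_{e\in\delta(S)}u_e(y)\ge B(S)\Big\}.$$

**Corollary 4.2.** *Let $S$ and $V\setminus S$ induce connected subgraphs, and let $B(S)>0$. A facet-defining inequality of $P(S)$ fails to define a facet of $P$ in exactly two cases: it is a multiple of $\sum_{e\in\delta(S)}u_e(y)\ge B(S)$, or $|L|=1$ and it is a nonnegativity bound. In the hose model, the same holds for $P'$.*

*Proof.* For $\Pi=(S,V\setminus S)$ we have $U_\Pi=[B(S),\infty)$. A facet of $P(S)$ has nonnegative coefficients, so it either has $\beta_0>0$ or is a nonnegativity bound.

If $\beta_0>0$, the necessity argument above, applied to $P(S)$, gives (i) and (ii). Condition (iii) fails exactly when every tight point has total capacity $B(S)$. This is the first exceptional case.

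If $|L|\ge2$, the construction in Remark 1 can be carried out with $y_e^l=0$, so $y_e^l\ge0$ defines a facet. If $|L|=1$, then $y_e=0$ forces $a^\top\lambda^e=0$, since $a^\top\lambda^e\ge d^\top A^\top\lambda^e\ge0$ for $d\in D$. This is a second equation: $a\ne0$ because $D$ is bounded and differs from $\{0\}$. ∎

Theorem 2 of [3] assumes that each cut edge has capacity above $B(S)$ at some tight point. This excludes both exceptional cases. It holds in all other cases, since the facilities of a tight point can be moved onto one edge, and a bound with $|L|\ge2$ leaves another facility type free. So that hypothesis is necessary as well as sufficient.

For general partitions, condition (iii) is automatic outside a discrete set of traffic volumes. Since $U_\Pi$ is a rational polyhedron closed under increasing coordinates, we can write

$$U_\Pi=\{u\ge0:c^ju\ge R_j,\ j\in J\},$$

where $J$ is finite, the $c^j$ are nonnegative integer vectors and $R_j>0$. Replacing $D$ by $\mu D$, $\mu>0$, replaces $U_\Pi$ by $\mu U_\Pi$.

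**Corollary 4.3.** *Suppose that no $\mu R_j$ is an integer. Then, for the demand set $\mu D$, every facet of $P(\Pi)$ with positive right-hand side defines a facet of $P$.*

*Proof.* Each $c^ju(Y)$ is an integer, so all constraints $c^ju\ge\mu R_j$ are strict on $F(\Pi)$. Thus $h$ is loose at $Y$ whenever $u_h(Y)>0$. A facet with positive right-hand side contains such a point for each $h$. ∎

Next we attach a knapsack cover set to a facet of $U_\Pi$, as [3] does for a cut. Let $cu\ge R$, with $R>0$, define a facet of $U_\Pi$. Scale it so that the entries of $c$ are nonnegative integers with greatest common divisor 1. Define

$$Z^l=\sum_{h\in I}c_hY_h^l,\qquad X_\mu=\Big\{Z\in\mathbb Z_+^L:\sum_lC^lZ^l\ge\mu R\Big\}.$$

**Theorem 3.** *Suppose that $|L|=1$ or that some $c_h=1$. There is a $\mu_0$ such that the following holds for every demand set $\mu D$ with $\mu\ge\mu_0$. Let $\sum_l\beta^lZ^l\ge\beta_0$, with $\beta_0>0$, define a facet of $\operatorname{conv}(X_\mu)$. It defines a facet of $P$ if and only if*

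*(a) it is not a multiple of $\sum_lC^lZ^l\ge\mu R$, and*

*(b) for each $l\in L$, some tight point of $X_\mu$ has $Z^l\ge\max_hc_h$.*

*In the hose model, the same holds for $P'$.*

*Proof.* The inequality is valid and satisfies condition (i) of Theorem 2. If (a) fails, no $h$ with $c_h>0$ is loose at a tight point, so (iii) fails. If (b) fails for $l$ and $c_h$ is maximal, then $Y_h^l=0$ on $T$, so (ii) fails.

For the converse, choose $u^\circ$ in the relative interior of the given facet of $U_\Pi$. Since $R>0$, this facet lies in no coordinate hyperplane, so $u^\circ>0$. Choose $0<\varepsilon<\min_hu_h^\circ$ such that $cu=R$ and $\|u-u^\circ\|_\infty\le\varepsilon$ imply $u\in U_\Pi$.

Fix $z\in\mathbb Z^I$ with $cz=1$, taking a unit vector if some $c_h=1$. For an integer $n\ge0$, put

$$\psi(n)=\lfloor nu^\circ/R\rfloor+\big(n-c\lfloor nu^\circ/R\rfloor\big)z,$$

with componentwise rounding. The *representations* of $n$ are $\psi(n)$ and, for each $h$ with $c_h\le n$, the two vectors

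$$\psi(n-c_h)+\mathbf 1_h,\qquad\psi(n-c_h)+c_hz.\tag{8}$$

Each has scalar product $n$ with $c$. The multiplier of $z$ in $\psi$ lies between $0$ and $\sum_hc_h$. So there is a constant $\kappa>0$, independent of $n$ and $\mu$, such that each representation is within $\kappa$ of $nu^\circ/R$ in the maximum norm. Set $\mu_0=\kappa\sum_lC^l/\varepsilon$.

Let $\mu\ge\mu_0$ and $Z\in X_\mu$, and put $\tau=\sum_lC^lZ^l/R\ge\mu$. For each $l$, let $Y^l$ be any representation of $Z^l$. Then

$$c\,u(Y)=\tau R,\qquad\|u(Y)-\tau u^\circ\|_\infty\le\kappa\sum_lC^l\le\tau\varepsilon.$$

Hence $u(Y)>0$ and $(\mu/\tau)u(Y)\in\mu U_\Pi$. Moreover $Y\ge0$: this holds by construction if $z$ is a unit vector, and follows from $u(Y)>0$ if $|L|=1$. So $Y\in F(\Pi)$, and if $\tau>\mu$ then every edge is loose at $Y$. By (a), some tight $Z$ has $\tau>\mu$. This proves (iii).

Let $\sum_l\gamma^lY^l=\gamma_0$ hold on $T$, where $\gamma^l\in\mathbb R^I$. Fix $l$ and take a tight $Z$ as in (b). Comparing the two representations (8) of $Z^l$ gives $\gamma_h^l=c_h(\gamma^lz)$ for every $h$. The equation is therefore $\sum_l(\gamma^lz)Z^l=\gamma_0$. It holds at every tight point of $X_\mu$, since each comes from a point of $T$. It is thus a multiple of $\sum_l\beta^lZ^l=\beta_0$, which proves (ii). ∎

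**Remark 2.** With one facility type of capacity $C$, condition (b) holds for all large $\mu$. For such $\mu$, the inequality

$$\sum_{h\in I}c_hY_h\ge\lceil\mu R/C\rceil\tag{9}$$

defines a facet of $P$ if and only if $\mu R/C$ is not an integer.

## 5 Partition Inequalities for the Hose Model

We now return to the hose model. For $S\subset V$ with $b(S)<B/2$, define the normalized surplus of its cut by

$$\sigma_S(u)=\frac{\sum_{e\in\delta(S)}u_e-b(S)}{B-2b(S)}.$$

The usual cut condition is $\sigma_S(u)\ge0$. If $S$ is a union of parts, we also regard $\sigma_S$ as a function of the capacities on $H$.

### 5.1 Odd Rings

Let $k=2q+1\ge3$, index the parts modulo $k$, and put $S_j=V_{j+1}\cup\dots\cup V_{j+q}$. Call $\Pi$ a *balanced odd ring* if consecutive parts are adjacent and $b(S_j)<B/2$ for all $j$. The graph $H$ may have arbitrary chords.

**Proposition 5.1.** *For a balanced odd ring, the inequality*

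$$\sum_{j=1}^k\sigma_{S_j}(u)\ge q\tag{10}$$

*defines a facet of $U_\Pi$.*

*Proof.* We work in the hose instance on $H$. Put $\Delta_j=B-2b(S_j)>0$. Then $2B_i=\Delta_i+\Delta_{i+q}>0$, so every node is a terminal.

Let $\rho(i,r)$ be the sum of $1/\Delta_j$ over the sets $S_j$ that separate $i$ and $r$. The bandwidth separated from $r$ by $S_j$ is $b(S_j)+\Delta_j$ if $r\in S_j$, and $b(S_j)$ otherwise. Each node lies in exactly $q$ of the sets, so

$$\sum_iB_i\rho(i,r)=\sum_j\frac{b(S_j)}{\Delta_j}+q\qquad\text{for all }r.$$

Corollary 3.2 now gives (10).

For each $r$, let every node $i$ send $B_i$ units to $r$ along the shorter side of the ring. The resulting capacity vector $u^r$ lies in $U_\Pi$ by Theorem 1 with $p=\mathbf 1_r$. A ring path with at most $q$ edges crosses each $\delta(S_j)$ at most once. Hence $\sigma_{S_j}(u^r)$ is 1 if $r\in S_j$ and 0 otherwise. In particular, (10) is tight at $u^r$.

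Suppose that $\sum_r\nu_ru^r=0$ and $\sum_r\nu_r=0$. Since each $\sigma_{S_j}$ is affine, $\sum_{r\in S_j}\nu_r=0$ for all $j$. Subtracting consecutive equations gives $\nu_r=\nu_{r+q}$. As $\gcd(q,k)=1$, the vector $\nu$ is constant and hence zero. So the $k$ points $u^r$ are affinely independent.

For each chord $\{i,r\}$, modify $u^r$ by sending the traffic of $i$ over that chord. No $\sigma_{S_j}$ changes, and the new point is the only one constructed that uses this chord. Altogether we have $|I|$ affinely independent tight points. ∎

For a ring without chords, the validity of (10) also follows from the optimality of tree solutions on rings [13].

By Remark 2, with one facility type, every balanced odd ring gives a facet (9) of $P$ and $P'$ when $\mu$ is large and $\mu R/C$ is fractional. If all parts have the same bandwidth $B/k$, then (10) simplifies to

$$\sum_{h\in I}\operatorname{dist}(h)\,u_h\ge q(q+1)\frac Bk,$$

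where $\operatorname{dist}(h)$ is the distance along the ring between the ends of $h$. Indeed, $h$ lies in exactly $2\operatorname{dist}(h)$ of the cuts $\delta(S_j)$. Ring edges have coefficient 1, so in this case Theorem 3 applies to any set of facility types.

### 5.2 Three Parts

For a balanced triangle, (10) is the only inequality needed beyond the cut conditions and bounds. This can also be deduced from [13]; we give a direct proof.

**Proposition 5.2.** *If $H$ is a triangle and $B_i<B/2$ for $i=1,2,3$, then*

$$U_\Pi=\Big\{u\ge0:\ \sigma_{V_i}(u)\ge0\ \ (i=1,2,3),\quad\sum_{i=1}^3\sigma_{V_i}(u)\ge1\Big\}.$$

*Proof.* The inequalities are valid by Proposition 5.1 and the cut conditions. Suppose that $u$ satisfies them. Choose $p$ with $0\le p_i\le\sigma_{V_i}(u)$ and $\sum_ip_i=1$. By Theorem 1, it suffices to route $m_{ij}=B_ip_j+B_jp_i$ units between each pair $i,j$ simultaneously.

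The total of these demands at node $i$ is $B_i+(B-2B_i)p_i$, which is at most the capacity incident to $i$. So any two of the three numbers $u_h-m_h$ have a nonnegative sum. At most one is negative, and its deficit can be sent over the other two edges. ∎

In the example of the Introduction, (10) reads $u_{12}+u_{13}+u_{23}\ge7/2$. The three permutations of $(2,1,1)$ are interior to $U_\Pi$. By Theorem 2, $y_{12}+y_{13}+y_{23}\ge4$ defines a facet.

**Remark 3.** With three parts, condition (iii) can fail for an inequality that cuts off points of the linear relaxation. Take a triangle with $b=(1,1,\frac12)$ and one facility type of capacity 1. The inequality $y_{12}+y_{13}+y_{23}\ge2$ cuts off the feasible capacity vector $(1,\frac12,0)$. By Proposition 5.2, its tight designs are the three spanning trees, so it defines a facet of $P(\Pi)$. In each tree, edge $\{1,2\}$ is absent or lies in a tight cut. It is never loose, so the inequality does not define a facet of $P$.

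With known demands and one facility type, the three-node design polyhedron needs just one inequality beyond its cutset inequalities and bounds [16]. In the hose model there is no constant bound. Our construction adapts the use of Fibonacci numbers for planar integer hulls due to Rubin [20].

**Proposition 5.3.** *Let $H$ be a triangle, and let there be one facility type, of capacity 1. For every $n\ge1$ there are bandwidths $B_1,B_2,B_3$, of encoding length $O(n)$, for which $P$ and $P'$ each have at least $n+1$ facets of the form (6) with all coefficients positive.*

*Proof.* Let $\varphi_0=0,\ \varphi_1=1,\dots$ be the Fibonacci numbers. Recall that $\varphi_{2j+1}/\varphi_{2j+2}$ decreases strictly to $(\sqrt5-1)/2$, while $\varphi_{2j}/\varphi_{2j+1}$ increases strictly to the same limit. Put

$$\theta=\frac{\varphi_{2n+1}}{\varphi_{2n+2}},\qquad M=2\varphi_{2n+2}+2,\qquad\varepsilon=\frac1{4\varphi_{2n+2}},$$

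and take $B_1=B_2=M+\varepsilon$ and $B_3=(2-\theta)(M+\varepsilon)$. Since $\frac12<\theta<1$, Proposition 5.2 applies. Write $x=Y_{12}$ and $w=2M-Y_{13}-Y_{23}$. Apart from nonnegativity, the constraints become

$$x+Y_{13}\ge M+\varepsilon,\quad x+Y_{23}\ge M+\varepsilon,\quad w+2\varepsilon\le\theta(M+\varepsilon),\quad\theta x-w\ge2\varepsilon.\tag{11}$$

For $0\le j\le n$, the last constraint gives $w<\theta x\le x\,\varphi_{2j+1}/\varphi_{2j+2}$. By integrality, $\varphi_{2j+1}x-\varphi_{2j+2}w\ge1$. Thus

$$\varphi_{2j+1}Y_{12}+\varphi_{2j+2}(Y_{13}+Y_{23})\ge2M\varphi_{2j+2}+1\tag{12}$$

is valid.

For $0\le i\le n+1$, consider the designs with $(x,w)=(\varphi_{2i+1},\varphi_{2i})$ and with $(Y_{13},Y_{23})$ equal to $(M-w,M)$ or $(M,M-w)$. Their entries are positive, and they satisfy (11) strictly:

* The first two constraints are strict because $x-w\ge1$.
* The third is strict because $w\le M/2-1$ and $\theta>\frac12$.
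* The last is strict because $\theta x-w$ is a positive integer multiple of $1/\varphi_{2n+2}=4\varepsilon$.

Every edge is therefore loose at each of these designs.

By Cassini's identity, (12) is tight for $i=j$ and $i=j+1$. The two designs with $i=j+1$ are distinct and have the same value of $x$, while a design with $i=j$ has a smaller value. These three points are affinely independent. By Theorem 2, (12) defines a facet of $P$ and of $P'$. The $n+1$ inequalities have different coefficient ratios, so the facets are distinct. ∎

## 6 Conclusion

We extended the cut lifting theorem of [3] to an exact criterion for all partitions into connected parts and all demand polytopes. For the symmetric hose model with all terminal pairs, signed hub routing describes the corresponding projections and gives a formulation with one commodity per terminal. It also leads to new facets from triangles and balanced odd rings.

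Theorem 2 concerns inequalities in the design variables only, and a counterpart involving $\lambda$ remains to be found. We have not optimized the threshold in Theorem 3, nor tested formulation (5) or the new inequalities computationally.
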